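# The Price of Universality in Locally Differentially Private Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Asoodeh and Lee found locally private samplers that are minimax optimal for all $f$-divergences at once, for two classes of data distributions. We determine how much of this universality survives for arbitrary classes. On every class and at every privacy level, one sampler is within an absolute constant of optimal for total variation, squared Hellinger and KL. If $\chi^2$ is added, the best possible factor on $k$ symbols becomes $\Theta((1+ke^{-\epsilon})^{1/4})$. The lower bound already holds for their density-band classes once their decomposability condition is dropped. We give the sharp order for every finite family of regular divergences, and we characterize all $f$-divergences that can be served together with total variation at bounded cost. The critical growth of $f$ is $t\exp(\sqrt{\log t})$. Serving $m$ such divergences costs a factor $\Theta(m)$ in the worst case.

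## I. Introduction

In private sampling, a client holds a distribution $P$ and releases one sample under $\epsilon$-local differential privacy (LDP) [2]. The law of the sample should be close to $P$. Park, Asoodeh and Lee [1] measured closeness by the worst-case $f$-divergence over a class of possible distributions. They solved the resulting minimax problem for the full simplex and for classes of densities bounded between two multiples of a reference density. In both cases the optimal sampler does not depend on $f$.

This universality is valuable because the designer rarely knows which loss will matter to those who use the samples. It has since been found in several related models [3]–[5]. All these results concern special classes, and the general theorem in [1, Appendix C] assumes that the reference measure is *decomposable*. Other classes, such as Gaussian mixtures, are handled by enlarging them, which gives no optimality guarantee for the original class.

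We ask how far universality extends. The *price of universality* is the least factor by which a single sampler can approximate the minimax risks of several divergences. Our contributions are as follows.

- We find the order of the worst price on $k$ symbols, uniformly in $k$ and $\epsilon$, for every finite family of regular divergences. For total variation and $\chi^2$ it is $(1+ke^{-\epsilon})^{1/4}$. Up to constants, the worst classes are band classes of [1] with a non-decomposable reference measure.
- We identify a family of *tame* divergences for which universality holds up to constants on every class and every sample space. It contains total variation, squared Hellinger and KL. Every $f$-divergence outside it has unbounded price when paired with total variation.
- We show that the price of $m$ uniformly tame divergences is $O(m)$, and that this order is attained.
- We show that the price can be exponential in $\epsilon$ for Gaussian mixtures.

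## II. Problem Formulation

### A. Notations and preliminaries

Write $[k]=\{1,\dots,k\}$ and $\mathrm{clip}(x;s_1,s_2)=\max\{s_1,\min\{s_2,x\}\}$. Let $\mathcal P(\mathcal X)$ be the set of distributions on a measurable space $\mathcal X$. We identify measures with their densities with respect to a dominating measure.

A *generator* is a convex, non-affine function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Its divergence is $D_f(P\|Q)=\int qf(p/q)$, with the usual limiting conventions at zero. Adding a multiple of $t-1$ to $f$ does not change $D_f$, so we always assume $f'_-(1)=-f'_+(1)$. Then $f\ge0$. Put
$$\varphi_f(t)=f(t)/t\quad(t\ge1),\qquad \sigma_f(t)=f(t)/|t-1|\quad(t\ne1).$$
By convexity, $f$, $\varphi_f$ and $\sigma_f$ are nondecreasing as $t$ moves away from $1$.

**Definition II.1.** A generator is **$K$-regular** if $f(2)>0$ and, after rescaling so that $f(2)=1$,

- (R1) $f(0)\le K$;
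- (R2) $\max\{f(t^2),f(t^{-2})\}\le K\min\{f(t),f(1/t)\}$ for $1\le t\le2$;
- (R3) $f(2t)\le Kf(t)$ for $t\ge2$.

It is **$K$-tame** if, in addition,

- (T) $\varphi_f(st)\le K(\varphi_f(t)+s)$ for all $s,t\ge1$.

*Regular* and *tame* mean that these conditions hold for some $K\ge1$.

Condition (R2) holds whenever $f(t)\asymp|t-1|^s$ near $1$ for some $s\ge1$. Total variation (TV, $|t-1|$), squared Hellinger ($\mathrm H^2$, $(1-\sqrt t)^2$) and KL ($t\log t-t+1$) are tame. The power divergences $f_\alpha(t)=t^\alpha-1-\alpha(t-1)$ with $\alpha>1$, including $\chi^2=f_2$, are regular but not tame.

### B. System model

We use the model of [1]. A *sampler* on a nonempty class $\tilde{\mathcal P}\subset\mathcal P(\mathcal X)$ is a map $\mathbf Q:\tilde{\mathcal P}\to\mathcal P(\mathcal X)$. For $\epsilon>0$, it is $\epsilon$-LDP if $\mathbf Q(P)\le e^\epsilon\mathbf Q(P')$ as measures for all $P,P'\in\tilde{\mathcal P}$. Its risk and the minimax risk are
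$$R_f(\mathbf Q)=\sup_{P\in\tilde{\mathcal P}}D_f(P\|\mathbf Q(P)),\qquad \mathcal R_f=\inf_{\mathbf Q\ \epsilon\text{-LDP}}R_f(\mathbf Q).$$

**Definition II.2.** For a finite family $\mathcal F$ of generators, the **price of universality** is
$$\Pi(\tilde{\mathcal P},\epsilon,\mathcal F)=\inf\{\lambda\ge1:\text{ some $\epsilon$-LDP }\mathbf Q\text{ has }R_f(\mathbf Q)\le\lambda\mathcal R_f\text{ for all }f\in\mathcal F\}.$$
Let $\Pi_k(\epsilon,\mathcal F)$ be its supremum over all classes on $[k]$. Let $\Pi_\infty(\epsilon,\mathcal F)$ be its supremum over all classes on all spaces.

Rescaling a generator does not change the price, so regular generators are scaled to $f(2)=1$ unless stated otherwise.

### C. Related work

Park et al. [1] study the band classes
$$\tilde{\mathcal P}_{c_1,c_2,\mu}=\{P:c_1\mu\le P\le c_2\mu\}.$$
In our terms, they prove $\Pi=1$ for every $\mathcal F$ under their decomposability condition. This covers $\mathcal P([k])$ and absolutely continuous $\mu$ on $\mathbb R^n$. Optimal samplers independent of $f$ are also known for linear samplers that preserve a public prior [3], for functional LDP and density-ratio neighborhoods [4], and for approximate LDP [5]. The last paper gives an example where its own sampler is not optimal. To our knowledge, no earlier work rules out all universal samplers on some class, or guarantees approximate universality on arbitrary classes.

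We take clipping from [1], [2], and two-level test distributions from [1]. Takakura, Liew and Hasegawa [6] observed that every LDP sampler lies between two multiples of one base measure, and optimized that measure for Wasserstein loss. Our Lemma A.2 is their observation. The passage from Bayes to minimax risk is classical; see, for example, [7].

Universal optimality for query answering was introduced in [8], and its limits were shown in [9]. The phrase "price of universality" appears in [10], for releasing a private state to decision-makers. Approximating many objectives at once is also the theme of all-norm scheduling [11], whose load-balancing viewpoint suggested the construction in Appendix C.3.

## III. Main Results

### A. The price over finite spaces

For a finite family $\mathcal F$ of regular generators and $T\ge1$, define
$$\Lambda_{\mathcal F}(T)=\max_{f,g\in\mathcal F}\ \sup_{\substack{2\le w\le v\\ g(w)\le T}}\ \min\left\{\frac{g(w)}{f(v)},\ \frac{\varphi_g(v)}{\varphi_g(w)}\right\}.\tag{1}$$
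Note that $1\le\Lambda_{\mathcal F}(T)\le T$.

**Theorem III.1.** *Let $\mathcal F$ be a finite family of $K$-regular generators. For all $k\ge2$ and $\epsilon>0$,*
$$c\,\Lambda_{\mathcal F}(T)\le\Pi_k(\epsilon,\mathcal F)\le C\,\Lambda_{\mathcal F}(T),\qquad T=\frac{e^\epsilon+k-1}{e^\epsilon}.$$
*Here $c>0$ depends only on $K$, and $C$ depends only on $K$ and $|\mathcal F|$. The lower bound is attained by a band class $\tilde{\mathcal P}_{c_1,c_2,\mu}$.*

**Corollary III.2.** *Uniformly in $k$ and $\epsilon$, the price has the following orders.*

| $\mathcal F$ | Order of $\Pi_k(\epsilon,\mathcal F)$ |
|---|---|
| $\{\mathrm{TV},\chi^2\}$, $\{\mathrm H^2,\chi^2\}$, or $\{\mathrm{TV},\mathrm H^2,\mathrm{KL},\chi^2\}$ | $T^{1/4}$ |
| $\{\mathrm{KL},\chi^2\}$ | $T^{1/4}/\sqrt{\log(2T)}$ |
| $\{\mathrm{TV},f_\beta\}$, fixed $\beta>1$ | $T^{(1-1/\beta)^2}$ |
| $\{f_\alpha,f_\beta\}$, fixed $1<\alpha<\beta$ | $T^{\frac{(\beta-1)(\beta-\alpha)}{\beta(\alpha+\beta-1)}}$ |

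*Proof.* Suppose $f\asymp t^\alpha$ and $g\asymp t^\beta$ on $[2,\infty)$, with $1\le\alpha<\beta$. The terms in (1) have orders $w^\beta/v^\alpha$ and $(v/w)^{\beta-1}$. They balance at $v^{\alpha+\beta-1}=w^{2\beta-1}$, and the best $w$ has order $T^{1/\beta}$. For $f=\mathrm{KL}$ and $g=\chi^2$, they balance at $v/w\asymp\sqrt{w/\log w}$.

Pairs with $g=O(f)$ on $[2,\infty)$ contribute $O(1)$. So does $g=\mathrm{KL}$ with $f\asymp t$: the first term is bounded if $v\ge w^2$, and the second is bounded otherwise. ∎

**Comparison with [1].** Decomposability enters [1] only in the converse proof. Theorem III.1 shows that universality itself depends on it. Without it, every sampler, clipping or otherwise, can be polynomially suboptimal for TV or for $\chi^2$. The theorem also shows that the order of the price of a family is always determined by one pair in it.

### B. Universality over general spaces

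**Theorem III.3.** *If $\mathcal F$ consists of $m$ generators that are $K$-tame, then $\Pi_\infty(\epsilon,\mathcal F)\le C_Km$ for every $\epsilon>0$.*

*Conversely, for every $m\ge2$ and $\epsilon>0$, there are $m$ generators, each $36$-tame, and a class on a finite space whose price is at least $cm$. Here $c>0$ is absolute.*

In particular, every class has a sampler within an absolute constant of optimal for TV, $\mathrm H^2$ and KL. No domination, convexity or symmetry of the class is needed, and the privacy budget is not increased. The next theorem shows that tameness cannot be weakened. It makes no regularity assumption.

**Theorem III.4.** *Let $\mathcal F$ be any finite family of generators containing TV. The following are equivalent.*

1. *Every member of $\mathcal F$ is tame.*
2. $\sup_{\epsilon>0}\Pi_\infty(\epsilon,\mathcal F)<\infty$.
3. *For some $\epsilon>0$, $\sup_k\Pi_k(\epsilon,\mathcal F)<\infty$.*

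### C. Proof sketch of the theorems

Every LDP sampler has a *floor* $\nu$ with $\nu\le\mathbf Q(P)\le e^\epsilon\nu$. We relax the problem by clipping $P$ to this band without renormalizing. Appendix A shows that, for a floor of bounded mass, normalization can be restored at constant cost for all regular $f$ at once.

**Achievability part (Appendix B).** Under a prior on $P$, the relaxed problem separates over the points of $\mathcal X$. At each point, choose the floor so that clipping adds and removes the same expected mass. This choice is nearly optimal for every tame $f$. For other regular families, we raise the floor until some divergence has spent its allowance, and (1) then controls all the others. A minimax argument removes the prior.

**Converse part (Appendix C).** Take one heavy symbol and many rare ones. Each client overuses one rare symbol by a factor $e^\epsilon v$. If the floor on rare symbols is $b$ times their usual mass, the loss is proportional, up to constants, to
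$$bf(v/b)+Tb\,f(1/b).$$
Let $v=T^{3/4}$. For TV, the loss has order $T^{3/4}$ at $b=1$, and is at least $T$ when $b\ge2$. For $\chi^2$, it has order $T^{5/4}$ at $b=T^{1/4}$, and at least order $T^{3/2}$ when $b\le2$. Every $b$ therefore loses a factor of order $T^{1/4}$.

Varying the parameters of this example forces each condition of Definition II.1. The bound $\Omega(m)$ comes from giving each pair of divergences a conflict at its own scale.

## IV. Discussions

### A. The critical growth rate

A regular $f$ is tame if and only if
$$t\,f(f(t))=O(f(t)^2)\quad\text{as }t\to\infty.\tag{2}$$
Both conditions hold if $\varphi=\varphi_f$ is bounded, so suppose it is not. Condition (2) says that $\varphi(t\varphi(t))\le C\varphi(t)$ for $t\ge t_0$. This follows from (T) with $s=\varphi(t)$. Conversely, given $s,t\ge1$, take the least $t'\ge\max\{t,t_0\}$ with $\varphi(t')\ge s$. Then
$$\varphi(st)\le\varphi(t'\varphi(t'))\le C\varphi(t')=C\max\{\varphi(t),\varphi(t_0),s\}.$$

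For $0<\beta<1$ we have $(x+x^\beta)^\beta-x^\beta\sim\beta x^{2\beta-1}$. Hence a regular generator growing like $t\exp((\log t)^\beta)$ has bounded price with TV exactly when $\beta\le1/2$.

### B. Gaussian mixtures

Let $\mathcal G_{n,r}$ be the class of finite mixtures of $\mathcal N(\theta,I_n)$ with $\|\theta\|\le r$. The running example of [1] is $r=1$. For large radius, this class is far from having a universal sampler.

**Proposition IV.1.** *There is an absolute $c>0$ such that, for $r\ge1$, $r^2\le\epsilon\le2r^2$ and all $n\ge n_0(r)$,*
$$\Pi(\mathcal G_{n,r},\epsilon,\{\mathrm{TV},\chi^2\})\ge\frac{c}{\sqrt r}\exp\left(\frac{(\sqrt2\,r-\sqrt\epsilon)^2}{4}\right).$$

The proof is in Appendix D.

## V. Conclusion

Up to constants, the universality found in [1] extends to every class for any finite family of tame divergences. No other divergence can be added to a family containing total variation. For regular divergences on finite spaces, (1) gives the order of the loss, and band classes are the worst case.

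We have not optimized constants, and we do not claim that Proposition IV.1 is tight. On general spaces, our upper bound proves that a sampler exists but does not give an efficient algorithm.

## Appendix A. The Relaxed Problem

Unless stated otherwise, $\lesssim$ hides a constant depending only on $K$. Let $f_-=f\mathbb 1_{[0,1)}$ and $f_+=f\mathbb 1_{(1,\infty)}$. For $z,b\ge0$, define
$$c_f^-(z,b)=bf_-(z/b),\qquad c_f^+(z,b)=e^\epsilon b\,f_+\big(z/(e^\epsilon b)\big),\qquad c_f=c_f^-+c_f^+,$$
taking limits at $b=0$. These are perspectives of convex functions, so they are jointly convex, homogeneous and lower semicontinuous. As $b$ grows, $c_f^-$ is nondecreasing and $c_f^+$ is nonincreasing. Also, $c_f(z,b)$ is the minimum of $qf(z/q)$ over $q\in[b,e^\epsilon b]$, attained at $q=\mathrm{clip}(z;b,e^\epsilon b)$.

For a finite measure $\nu$, put
$$C_f(P,\nu)=\int c_f(p,\nu),\qquad S_f(\nu)=\sup_{P\in\tilde{\mathcal P}}C_f(P,\nu).$$

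**Lemma A.1.** *Let $f$ be $K$-regular. Then $f(1/2)\ge1/K$, and $f>0$ away from $1$. Moreover, for $1<t\le2$:*

*(a) If $y\in[t^{-2},t^2]\setminus\{1\}$, then $f(y)\le Kf(t)$ and $\sigma_f(y)\lesssim\min\{\sigma_f(t),\sigma_f(1/t)\}$.*

*(b) If $y\notin[t^{-2},t^2]$ and $y'\in[y/t,ty]$, then $y'$ is on the same side of $1$ as $y$, and $f(y)\le K^2f(y')$.*

*Proof.* By (R2), $Kf(1/2)\ge f(4)\ge1$. A zero of $f$ other than $1$ would give $f(2)=0$ by repeated use of (R2).

Part (a) follows from monotonicity and (R2), because the four numbers $|t^{\pm1}-1|$, $|t^{\pm2}-1|$ are within a factor $6$ of each other.

For (b), if $y>t^2$ then $y'\ge\max\{\sqrt y,y/2\}$. Use (R2) when $y\le4$ and (R3) otherwise. If $y<t^{-2}$ then $y'\le\sqrt y$. Use (R2) when $y\ge1/4$, and $f(y)\le K\le K^2f(1/2)$ otherwise. ∎

**Lemma A.2** (cf. [6]). *Every $\epsilon$-LDP sampler has a floor $\nu$ with $\nu\le\mathbf Q(P)\le e^\epsilon\nu$ for all $P$. Hence $\nu(\mathcal X)\le1$, and $S_f(\nu)\le R_f(\mathbf Q)$ for every generator $f$.*

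*Proof.* Take the essential infimum of the densities of the measures $\mathbf Q(P)$ with respect to one of them. It is the infimum of a countable subfamily, so LDP gives the upper bound. ∎

**Lemma A.3** (Normalization). *If $\nu(\mathcal X)\le B$, there is an $\epsilon$-LDP sampler with $R_f(\mathbf Q)\le C_{K,B}\,S_f(\nu)$ for every $K$-regular $f$.*

*Proof.* Let $\tilde q_P=\mathrm{clip}(p;\nu,e^\epsilon\nu)$ have mass $M_P$, and let $N=\nu(\mathcal X)$. Then $N\le M_P\le\min\{e^\epsilon N,1+B\}$. Jensen's inequality gives
$$C_f(P,\nu)=\int\tilde q_Pf(p/\tilde q_P)\ge M_Pf(1/M_P).\tag{3}$$
Write $\tilde q_P=w_P^++w_P^-$, where
$$w_P^+=\frac{e^\epsilon\nu-\tilde q_P}{e^\epsilon-1}\ge0,\qquad w_P^-=\frac{e^\epsilon(\tilde q_P-\nu)}{e^\epsilon-1}\ge0.$$
For $M\in[N,e^\epsilon N]$, set
$$q_P^M=\tilde q_P+(M-M_P)\,\frac{w_P^\pm}{\int w_P^\pm},$$
using the sign of $M-M_P$, with $q_P^M=\tilde q_P$ if $M=M_P$. This moves $\tilde q_P$ along the segment towards $e^\epsilon\nu$ or towards $\nu$. So $q_P^M$ has mass $M$ and lies between $\nu$ and $e^\epsilon\nu$.

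Let $\eta=\sup_P|1/M_P-1|$. If $\eta=0$, take $\mathbf Q(P)=\tilde q_P$.

*Case $0<\eta\le1/6$.* Let $M^\circ=2e^\epsilon N/(e^\epsilon+1)$. We have $\int w_P^+\ge M_P/2$ when $M_P\le M^\circ$, and $\int w_P^-\ge M_P/2$ when $M_P\ge M^\circ$. Choose
$$M=\mathrm{clip}\big(M^\circ;\inf_PM_P,\sup_PM_P\big),\qquad\mathbf Q(P)=q_P^M/M.$$
This sampler is $\epsilon$-LDP. By the choice of $M$, the part $w_P^\pm$ in use always has mass at least $M_P/2$.

Since $w_P^\pm\le\tilde q_P$, the ratio $\mathbf Q(P)/\tilde q_P$ lies between $1/M$ and $2/M_P-1/M$. It therefore lies in $[1-3\eta,1+3\eta]\subset[1/t,t]$, where $t=1/(1-3\eta)\le2$. Where $\tilde q_P$ vanishes, so does $\mathbf Q(P)$. Lemma A.1 now gives
$$D_f(P\|\mathbf Q(P))\le2K^2C_f(P,\nu)+Kf(t).$$
Some $P'$ has $|\log M_{P'}|\ge\eta/3$, while $\log t\le6\eta$. Five applications of (R2), followed by (3), give $f(t)\le K^5f(1/M_{P'})\lesssim S_f(\nu)$.

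*Case $\eta>1/6$.* By (3) and (R2),
$$S_f(\nu)\ge\min\{\tfrac67f(\tfrac76),\tfrac65f(\tfrac56)\}\gtrsim1.$$
Fix a distribution $P_0$, let $M=\sup_PM_P$, and set
$$\mathbf Q(P)=\frac{q_P^M+(1+B-M)P_0}{1+B}.$$
This sampler is $\epsilon$-LDP, and its density satisfies $q\ge\tilde q_P/(1+B)$. By (R1) and (R3),
$$D_f(P\|\mathbf Q(P))\le f(0)+\int_{p>q}p\,\varphi_f(p/q)\le C'_{K,B}\big(1+C_f(P,\nu)\big).$$
The constant term is absorbed because $S_f(\nu)\gtrsim1$. ∎

## Appendix B. Proof of the Achievability Part

### B.1. The problem at one point

Let $Z\ge0$ be a random variable with finite support. Put
$$L_f(b)=\mathbb E\,c_f^-(Z,b),\qquad U_f(b)=\mathbb E\,c_f^+(Z,b),\qquad J_f=L_f+U_f,\qquad J_f^*=\inf_{b\ge0}J_f(b).$$
For TV we drop the subscript, so $L(b)=\mathbb E(b-Z)_+$ and $U(b)=\mathbb E(Z-e^\epsilon b)_+$.

**Lemma B.1.**

*(a) There is $b\in[0,\mathbb EZ]$ with $J_f(b)\lesssim J_f^*$ for every $K$-tame $f$.*

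*(b) Let $\mathcal F$ and $T$ be as in Theorem III.1. If the largest value of $Z$ has probability at least $1/(2k)$, there is $b$ with $J_f(b)\lesssim\Lambda_{\mathcal F}(T)J_f^*$ for all $f\in\mathcal F$.*

*Proof.* If $\max Z\le e^\epsilon\min Z$, then $b=\min Z$ has zero cost. Otherwise each $J_f$ is positive, is continuous as a map into $(0,\infty]$, and tends to infinity. So $J_f^*>0$, and it suffices to compare with positive values of $b$.

Let $t>1$. Monotonicity of $\sigma_f$ gives $tf(y/t)\ge t\sigma_f(1/t)(1-y)$ for $y<1$, and $f(ty)/t\ge\sigma_f(t)(y-1)$ for $y>1$. Hence, for $b>0$,
$$L_f(tb)\ge t\sigma_f(1/t)L(b),\qquad U_f(b/t)\ge\sigma_f(t)U(b).\tag{4}$$

*Step 1. If $f$ is $K$-regular and $L(b)\le U(b)$, then $L_f(b)\le C_0J_f^*$, where $C_0=C_0(K)$.*

For $y<1<t$, we have
$$f(y)\lesssim f_-(ty)/t+\sigma_f(t)(1-y).$$
For $t\le2$ this follows from Lemma A.1. For $t>2$, use $f(y)\le K(1-y)$ and $\sigma_f(t)\ge1$. Substituting $y=Z/b$ and using (4), we get
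$$L_f(b)\lesssim L_f(b/t)+\sigma_f(t)L(b)\le J_f(b/t).$$
For $b'\ge b$, monotonicity gives $L_f(b)\le J_f(b')$.

*Step 2. If $f$ is $K$-regular and $L(b)\ge U(b)$, then $U_f(b)\lesssim J_f(b')$ for $b'\le2b$. If $f$ is $K$-tame, this holds for all $b'$.*

The case $b'\le b$ follows from monotonicity. For $b'=tb$ with $t>1$, we use
$$f(y)\lesssim tf_+(y/t)+t\sigma_f(1/t)(y-1)\qquad(y>1).\tag{5}$$
For $t\le2$ this follows from Lemma A.1. Suppose $t>2$ and $f$ is $K$-tame, and note that $\sigma_f(1/t)\ge2/K$. If $y\le2$, then $f(y)\le y-1$. If $y>2$, then (T) gives
$$f(y)\le Ky\big(\varphi_f(\max\{1,y/t\})+t\big)\le Ktf_+(y/t)+2Kt(y-1).$$
This proves (5). Substituting $y=Z/(e^\epsilon b)$ and using (4), we get
$$U_f(b)\lesssim U_f(tb)+t\sigma_f(1/t)U(b)\le J_f(tb).$$

*Step 3. Proof of (a).* The function $L-U$ is continuous, negative at $0$, and nonnegative at $\mathbb EZ$. Take its least root and apply Steps 1 and 2. For fixed probabilities, this root is a Borel function of the values of $Z$, because $L-U$ is monotone.

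*Step 4. Proof of (b).* Write $\Lambda=\Lambda_{\mathcal F}(T)$ and $\lambda=(C_0+4K)\Lambda$. Let $b>0$ be the largest number with $L_g(b)\le\lambda J_g^*$ for all $g\in\mathcal F$. Equality holds for some $f\in\mathcal F$, so Step 1 implies $L(b)>U(b)$. By Step 2, it remains to show
$$U_g(b)\lesssim\Lambda J_g(tb)\qquad(g\in\mathcal F,\ t\ge2).$$

Put $\omega=b\Pr[Z<b]$. For $b'\ge b$ we have $J_f(b')\ge\lambda J_f^*$, so $J_f$ is minimized below $b$. Therefore
$$U_f(b)\le J_f^*=L_f(b)/\lambda\le\omega/(4\Lambda).\tag{6}$$
Let $y\ge2$ be a value of $Z/(e^\epsilon b)$. The hypothesis on the largest value gives $U_f(b)\ge e^\epsilon bf(y)/(2k)$. With (6), this yields $2\Lambda f(y)\le ke^{-\epsilon}\le T$. We claim that
$$g(y)\le\Lambda t\,g_+(y/t)+2\Lambda^2t\,f(y).\tag{7}$$

Define $w\ge2$ by $g(w)=2\Lambda f(y)$. If $w\ge y$, then (7) is immediate. Otherwise $(w,v)=(w,y)$ is admissible in (1), and the first ratio there is $2\Lambda>\Lambda$. The second ratio is thus at most $\Lambda$, so $g(y)\le\Lambda y\varphi_g(w)$. If $w\le y/t$, then $y\varphi_g(w)\le tg(y/t)$. If $w>y/t$, then $y\varphi_g(w)\le tg(w)=2\Lambda tf(y)$. This proves (7).

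For $1<y<2$ we have $g(y)\le y-1$. Combining this with (6), (7) and $U(b)\le L(b)\le\omega$ gives
$$U_g(b)\le U(b)+\Lambda U_g(tb)+2\Lambda^2tU_f(b)\le\Lambda\big(U_g(tb)+t\omega\big).$$
Finally, $L_g(tb)\ge t\omega\,g(1/2)\ge t\omega/K$. ∎

### B.2. Upper bounds in Theorems III.1 and III.3

Discard any $f$ with $\mathcal R_f=\infty$, since it imposes no constraint. Suppose next that $\mathcal R_f=0$ for some $f$. The inequality
$$|t-1|\le\delta+\frac{f(t)}{\min\{\sigma_f(1-\delta),\sigma_f(1+\delta)\}}\qquad(0<\delta<1)$$
gives $\mathcal R_{\mathrm{TV}}=0$. Then $P\le e^\epsilon P'$ throughout the class, and the identity sampler has price $1$.

We may therefore assume $0<\mathcal R_f<\infty$ for all $f\in\mathcal F$. Let $m=|\mathcal F|$. By Lemma A.2, choose $\nu_f$ of mass at most $1$ with $S_f(\nu_f)\le2\mathcal R_f$. Define
$$\bar\nu=\sum_f\nu_f,\qquad\mathcal K_B=\{\nu:0\le\nu\le\bar\nu,\ \nu(\mathcal X)\le B\},\qquad G_P(\nu)=\sum_f\frac{C_f(P,\nu)}{\mathcal R_f}.$$

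**Lemma B.2.** *Suppose that every finitely supported prior $\pi$ on $\tilde{\mathcal P}$ admits $\nu\in\mathcal K_B$ with $\mathbb E_\pi G_P(\nu)\le\Gamma<\infty$. Then some $\nu\in\mathcal K_B$ has $\sup_PG_P(\nu)\le\Gamma$.*

*Proof.* As a set of densities, $\mathcal K_B$ is convex and weakly compact in $L^2(\bar\nu)$. Each $G_P$ is convex, and is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. By compactness, it suffices to treat finitely many distributions $P_1,\dots,P_n$.

Let $Y\subset[0,\infty)^n$ consist of the vectors that dominate $(G_{P_i}(\nu))_i$ for some $\nu\in\mathcal K_B$. This set is nonempty, closed, convex and closed upwards. If $(\Gamma,\dots,\Gamma)\notin Y$, separation gives a probability vector $\pi$ with $\inf_{y\in Y}\langle\pi,y\rangle>\Gamma$. Since $Y\subset[0,\infty)^n$, this remains true after mixing a small multiple of the uniform vector into $\pi$. For the resulting fully supported prior, the hypothesis gives a point of $Y$ that violates the inequality. ∎

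**Tame families.** Given $\pi$, apply Lemma B.1(a) at each $x$ to $Z=p(x)$, where $P\sim\pi$. Call the result $b(x)$, and set $\nu=\min\{b,\bar\nu\}$. Its mass is at most $\int\mathbb E_\pi p=1$. By monotonicity of $L_f$ and $U_f$,
$$J_f(\nu(x))\le J_f(b(x))+U_f(\nu_f(x))\lesssim J_f(\nu_f(x)).$$
Integration gives $\mathbb E_\pi C_f(P,\nu)\lesssim\mathcal R_f$. Lemma B.2 then applies with $B=1$ and $\Gamma\lesssim m$. It yields one $\nu$ with $S_f(\nu)\lesssim m\mathcal R_f$ for all $f$. Lemma A.3 proves the upper bound in Theorem III.3.

**Regular families on $[k]$.** Given $\pi$, let $P^x$ maximize $P(x)$ over the support of $\pi$. Put
$$\pi'=\tfrac12\pi+\tfrac1{2k}\sum_{x\in[k]}\delta_{P^x}.$$
Under $\pi'$, Lemma B.1(b) applies at every $x$. The same argument gives $\nu\in\mathcal K_m$ with
$$\mathbb E_\pi G_P(\nu)\le2\,\mathbb E_{\pi'}G_P(\nu)\lesssim m\Lambda_{\mathcal F}(T).$$
Lemmas B.2 and A.3 prove the upper bound in Theorem III.1. ∎

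## Appendix C. Proof of the Converse Part

Fix integers $1\le j<n$, a number $v>1$, and a small $a>0$. For each $S\subset[n]$ of size $j$, define $P_S$ on $\{0,1,\dots,n\}$ as follows. It has mass $ae^\epsilon v$ at each point of $S$, mass $a$ at each point of $[n]\setminus S$, and the remaining mass at $0$. Put
$$a'=aje^\epsilon,\qquad\tau=\frac{n-j}{je^\epsilon},\qquad I_f(b)=bf_+(v/b)+\tau bf_-(1/b).$$

**Lemma C.1.** *For every $\epsilon$-LDP sampler on a class containing all $P_S$, there is $b\ge0$ with $R_f(\mathbf Q)\ge a'I_f(b)$ for every generator $f$.*

*Proof.* Let $\nu$ be the floor from Lemma A.2. The average of $C_f(P_S,\nu)$ over $S$ is at least $\frac{a'}n\sum_{x\in[n]}I_f(\nu(x)/a)$. Apply Jensen's inequality with $b=\frac1{an}\sum_{x\in[n]}\nu(x)$. ∎

### C.1. Lower bound in Theorem III.1

Let $f,g,w,v$ be admissible in (1), and let $\rho$ be the corresponding minimum. Since every price is at least $1$, we may assume $\rho>\max\{6,K\}$. Then $g(w)\ge6$. Also $v\ge4$, because $\varphi_g(4)/\varphi_g(2)\le K$.

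Take $j=1$ and $n-1=\lceil e^\epsilon g(w)/2\rceil$. Then $g(w)/2\le\tau\le g(w)$, and
$$n-1\le e^\epsilon(g(w)-2)\le e^\epsilon(T-2)\le k-2.$$
So the construction fits on $k$ symbols.

Let $\beta(x)=a$ for $x\in[n]$, and $\beta(0)=1-a(n+e^\epsilon v-1)$. Choose $a$ so small that $\beta(0)\ge e^{-\epsilon}$ and $e^{-\epsilon}+anv\le1$. Put
$$c_1=1-a(e^\epsilon v-1),\qquad c_2=e^\epsilon vc_1,\qquad\mu=\beta/c_1.$$
Then $\tilde{\mathcal P}_{c_1,c_2,\mu}$ is the convex hull of the distributions $\beta+(1-c_1)\delta_i$ for $0\le i\le n$. For $i\ge1$, these are the $P_{\{i\}}$.

For $b\in[1,v]$, take $\nu(0)=e^{-\epsilon}$ and $\nu(x)=ab$ on $[n]$. The symbol $0$ has zero cost. For $h\in\{f,g\}$, the cost $C_h(\cdot,\nu)$ equals $a'I_h(b)$ at each $P_{\{i\}}$. At the remaining vertex it is $nab\,h(1/b)\le2a'I_h(b)$. Convexity and Lemma A.3 give $\mathcal R_h\lesssim a'I_h(b)$. Taking $b=1$ for $f$ and $b=v/w$ for $g$, we obtain
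$$\mathcal R_f\lesssim a'f(v),\qquad\mathcal R_g\lesssim a'v\varphi_g(w).$$

Now take any sampler, and the number $b$ given by Lemma C.1.

- If $b\ge2$, then $I_f(b)\ge2\tau f(1/2)\ge g(w)/K\ge\rho f(v)/K$.
- If $b\le2$, then $I_g(b)\ge2g(v/2)\ge2g(v)/K\ge2\rho v\varphi_g(w)/K$.

In either case, one risk exceeds its minimax value by a factor $\gtrsim\rho$. Choose $\rho\ge\Lambda_{\mathcal F}(T)/2$. ∎

### C.2. Proof of Theorem III.4

Theorem III.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Assume $\sup_k\Pi_k(\epsilon,\mathcal F)<\lambda/2$, and fix $f\in\mathcal F$.

*Reduction to a scalar condition.* We claim that for all $v>1$ and $\tau>0$, some $b\in[1,v]$ satisfies
$$I_h(b)\le\lambda I_h(s)\qquad\text{for all }s\in[1,v],\ h\in\{\mathrm{TV},f\}.\tag{8}$$
On the class $\{P_S\}$, consider the sampler with mass $ae^\epsilon s$ at each point of $S$, mass $as$ at each point of $[n]\setminus S$, and the rest at $0$. It is $\epsilon$-LDP, and its loss on $[n]$ is $a'I_h(s)$.

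Let $\kappa=h'_+(1)$. Our normalization gives $h(t)\ge\kappa|t-1|$, and $h(t)=\kappa|t-1|+o(|t-1|)$ near $1$. The mass discrepancy $\Delta$ at $0$ is $O(a)$, and is at most the sum of the absolute discrepancies on $[n]$. The loss at $0$ is therefore $\kappa|\Delta|+o(a)\le a'I_h(s)+o(a)$. Thus $\mathcal R_h\le2a'I_h(s)+o(a)$ as $a\to0$.

By the assumed price bound and Lemma C.1, some $b$ satisfies (8) up to $o(1)$. Clipping $b$ to $[1,v]$ does not increase $I_h$. Taking a limit point proves (8) when $\tau e^\epsilon$ is rational. Continuity and compactness extend it to all $\tau>0$.

*Two consequences.* Write $\varphi=\varphi_f$ and $f^\star(t)=tf(1/t)$, which is nondecreasing for $t\ge1$. On $[1,v]$,
$$I_{\mathrm{TV}}(b)=v-b+\tau(b-1),\qquad I_f(b)=v\varphi(v/b)+\tau f^\star(b).$$
Let $d=\min\{v^{1/8},2\}$. For $\tau=8\lambda v$, the TV inequality with $s=1$ forces $b\le1+(1-1/v)/8\le d$. For $\tau=1/(8\lambda)$, the TV inequality with $s=v$ forces $b/v\ge7/8+1/(8v)\ge1/d$.

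Insert these bounds into the inequality for $f$, replacing $s$ by $v/s$ in the second case. For $1\le s\le v$, we get
$$\varphi(v/d)\le\lambda\varphi(v/s)+8\lambda^2f^\star(s),\tag{9}$$
$$f^\star(v/d)\le\lambda f^\star(v/s)+8\lambda^2v\varphi(s).\tag{10}$$

*Condition (R2).* In this paragraph, $\lesssim$ depends only on $\lambda$. Let $\overline f(t)$ and $\underline f(t)$ be the maximum and minimum of $f(t)$ and $f(1/t)$. For $v\le2^8$, take $s=v$ and then $s=\sqrt v$ in (9) and (10). This gives
$$\overline f(v^{7/8})\lesssim\underline f(v),\qquad\overline f(v^{7/8})\lesssim\overline f(\sqrt v).$$
Since $(7/8)(7/4)^2>2$, using the second inequality twice yields
$$\overline f(t^2)\lesssim\overline f(t^{7/8})\lesssim\underline f(t)\qquad(1\le t\le2).$$

*Positivity of $f(2)$.* If $f(2)=0$, the last display gives $f(4)=f(1/4)=0$. With $s=4$, (9) and (10) then give $\varphi(v/2)\le\lambda\varphi(v/4)$ and $f^\star(v/2)\le\lambda f^\star(v/4)$ for $v\ge4$. Hence $f\equiv0$, which is not a generator.

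*Condition (R1).* Take $s=4\lambda$ in (10) and divide by $v\ge4\lambda$. This gives
$$\tfrac12f(2/v)\le\tfrac14f(2/v)+8\lambda^2\varphi(4\lambda).$$
Letting $v\to\infty$ shows that $f(0)<\infty$.

*Conditions (T) and (R3).* Apply (9) with $(2st,2s)$ in place of $(v,s)$. We obtain
$$\varphi(st)\le\lambda\varphi(t)+16\lambda^2f(0)\,s,$$
which is (T). Taking $s=2$ and using $\varphi(t)\ge\varphi(2)>0$ for $t\ge2$ gives (R3). ∎

### C.3. Lower bound in Theorem III.3

*The divergences.* Index the edges of the complete graph on $[m]$ by $\ell=1,\dots,\binom m2$, and write $i\in\ell$ when $i$ is an endpoint of edge $\ell$. Choose $0<\delta\le\min\{m^{-2},1-e^{-\epsilon/2}\}$, and put $\theta_\ell=\delta^{2\ell}$. Define the unscaled generators
$$f_i(t)=F_i(|t-1|),\qquad F_i(x)=\sum_{\ell\ni i}\frac{\sqrt{\theta_\ell}\,x^2}{x+\theta_\ell}.$$
Each $F_i$ is convex and increasing. It satisfies $F_i(cx)\le c^2F_i(x)$ for $c\ge1$, and $F_i(x)\le2xF_i(1)$. After rescaling, $f_i(0)=1$, (R2) holds with constant $36$, (R3) holds with constant $9$, and $\varphi_{f_i}\le2$. So $f_i$ is $36$-tame.

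Let $a_\ell=a\theta_\ell^{-3/2}$. Then
$$a_\ell F_i(\theta_\ell)=a\sum_{\ell'\ni i}\frac{\sqrt{\theta_\ell\theta_{\ell'}}}{\theta_\ell+\theta_{\ell'}}\quad\begin{cases}\in[a/2,a]&\text{if }i\in\ell,\\ \le am\delta&\text{otherwise.}\end{cases}\tag{11}$$

*The class.* Let $n=\lceil e^\epsilon\rceil$. The space consists of a symbol $0$ and the pairs $(\ell,u)$ with $u\in[n]$. For $i\in[m]$ and $s\in[n]$, set
$$P_{i,s}(\ell,u)=a_\ell\cdot\begin{cases}e^\epsilon(1+\theta_\ell)&\text{if $i$ is the smaller endpoint of $\ell$ and }u=s,\\1-\theta_\ell&\text{if $i$ is the larger endpoint of }\ell,\\e^{\epsilon/2}&\text{otherwise.}\end{cases}$$
The remaining mass is at $0$. For small $a$, it is at least $e^{-\epsilon}$.

*Each divergence alone has small risk.* Fix $i$, and let $\nu(0)=e^{-\epsilon}$. Put $\nu(\ell,u)=a_\ell(1+\theta_\ell)$ if $i$ is the smaller endpoint of $\ell$, and $\nu(\ell,u)=a_\ell(1-\theta_\ell)$ otherwise. For small $a$, the mass of $\nu$ is at most $1$.

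The symbol $0$ and the entries $a_\ell e^{\epsilon/2}$ have zero cost. So does every entry of $P_{i,s}$. For $j\ne i$, the distribution $P_{j,s}$ pays only on edges $\ell\ni j$. Its $f_i$-cost on such an edge is at most
$$\max\{e^\epsilon a_\ell F_i(4\theta_\ell),\ 2na_\ell F_i(2\theta_\ell)\}\le16e^\epsilon a_\ell F_i(\theta_\ell).$$
Only one of these edges contains $i$. By (11), $S_{f_i}(\nu)\le32e^\epsilon a$. Lemma A.3 gives $\mathcal R_{f_i}\le Ce^\epsilon a$, with $C$ absolute.

*Every sampler has a large risk for some divergence.* Let $\nu$ be the floor of any sampler, and consider
$$\Sigma=\sum_{i,s}C_{f_i}(P_{i,s},\nu).$$
Take a point $(\ell,u)$, where $\ell$ has endpoints $j<j'$. If $\nu(\ell,u)\le a_\ell$, then $P_{j,u}$ contributes at least $e^\epsilon a_\ell F_j(\theta_\ell)$ there. Otherwise, each of the $n$ distributions $P_{j',s}$ contributes at least $a_\ell F_{j'}(\theta_\ell)$.

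By (11), every such point contributes at least $e^\epsilon a/2$. Hence $\Sigma\ge\binom m2ne^\epsilon a/2$. The sum has $mn$ terms, so some $i$ has $R_{f_i}(\mathbf Q)\ge(m-1)e^\epsilon a/4$. The price is at least $(m-1)/(4C)$. ∎

## Appendix D. Proof of Proposition IV.1

All implied constants here are absolute. Let $\bar\Phi$ be the standard Gaussian tail. Put
$$s=\sqrt{2\epsilon}-r\in(0,r],\qquad b_1=e^{-s^2/2},\qquad b_2=e^{(r^2-\epsilon)/2}.$$
Both $b_1$ and $b_2$ lie in $[\bar\Phi(r),1]$.

*Separate risks.* Use $\nu=b\,\mathcal N(0,I_n)$. By convexity, it suffices to bound the cost of a single component $P=\mathcal N(\theta,I_n)$. For both divergences, the $c^-$ part is at most $b$.

For TV, take $b=b_1$, so that $\epsilon+\log b=r^2/2+rs$. The $c^+$ part is at most $P(p>e^\epsilon\nu)\le\bar\Phi(s)\le b_1$. For $\chi^2$, take $b=b_2$. The $c^+$ part is at most $\int p^2/(e^\epsilon\nu)\le e^{r^2-\epsilon}/b_2=b_2$. By Lemma A.3,
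$$\mathcal R_{\mathrm{TV}}\lesssim b_1,\qquad\mathcal R_{\chi^2}\lesssim b_2.$$

*Joint risks.* Let $P_i$ be the Gaussian with identity covariance whose mean is $r$ times the $i$th basis vector. Let $W$ be the set of points with at least $n/3$ nonpositive coordinates and at most $2n\bar\Phi(2r)$ coordinates that are $\ge2r$. By the law of large numbers, $P_i(W)\ge1-\bar\Phi(r)/2$ for $n\ge n_0(r)$.

Let $\mathbf Q$ be any sampler, with floor $\nu$. By averaging, some $i$ has $\nu(x_i\le0)\ge\nu(W)/3$. Since $P_i(x_i\le0)=\bar\Phi(r)$,
$$R_{\mathrm{TV}}(\mathbf Q)+\bar\Phi(r)\ge\nu(W)/3.$$

Likewise, for some $j$, the set $A=W\cap\{x_j\ge2r\}$ has $\nu(A)\le2\bar\Phi(2r)\nu(W)$. It also satisfies $\bar\Phi(r)/2\le P_j(A)\le\bar\Phi(r)$. Data processing gives $\chi^2(P\|Q)\ge P(A)^2/Q(A)-2P(A)$, so
$$R_{\chi^2}(\mathbf Q)+2\bar\Phi(r)\ge\frac{\bar\Phi(r)^2}{8e^\epsilon\bar\Phi(2r)\nu(W)}.$$

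Suppose $\mathbf Q$ is within a factor $\lambda\ge1$ of both minimax risks. Then $\nu(W)>0$. Multiply the last two displays and use $\bar\Phi(x)\asymp e^{-x^2/2}/x$ for $x\ge1$. This gives $\lambda^2b_1b_2\gtrsim b_2^2/r$. Finally,
$$b_2/b_1=\exp\big((\sqrt2\,r-\sqrt\epsilon)^2/2\big),$$
which proves the proposition. ∎
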